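\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Implied Priors under Robustness and Time-Consistency:\\ From Contamination to Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Epstein--Ji model of learning, a maxmin decision-maker has a set of priors about the drift of a Brownian signal and achieves time-consistency by pasting posteriors. The drift is the long-run average of the signal, so the pasted laws imply a second set of priors about it. We compare the two sets. They coincide in the original model, where the drift takes two values. Suppose instead that the stated priors are the $\epsilon$-contaminations of a smooth positive density on a convex body in $\mathbb{R}^d$. As $\epsilon\to0$, the implied priors act to first order like a transport neighborhood, with radius of order $\epsilon\log(1/\epsilon)$ if $d=1$ and $\epsilon^{1/d}$ if $d\geq2$. We find the radius with its exact constant. The ambiguity premium is asymptotically proportional to a weighted total variation for Lipschitz payoffs, and to a weighted perimeter for bets on smooth events. With $d$ two-valued Ellsberg urns and a uniform reference prior, contamination of size $e^{-d/100}$ implies complete ignorance in the limit $d\to\infty$.
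\end{abstract}

\section{Introduction}

A decision-maker (DM) watches a Brownian signal $Z$ whose drift $\theta$ is unknown, and she describes her uncertainty about $\theta$ by a set of priors $\mathcal{M}_0$. Epstein and Ji (2022), henceforth EJ, show how she can be both robust and time-consistent. She updates every prior, and she evaluates future signals by the worst case over a set $\mathcal{P}_0$ of laws, obtained by letting nature choose anew among her posteriors at each instant. Thus $\mathcal{M}_0$ is used for bets on the parameter and $\mathcal{P}_0$ for bets on the signal. But $\theta=\lim Z_t/t$, so a bet on the parameter is also a bet on the signal. The distributions of this limit under $\mathcal{P}_0$ form a second set of beliefs about $\theta$, which we call her \emph{implied priors}. We ask how they compare with the priors she stated.

In the applications studied by EJ, $\theta$ takes two values, and we check that the two sets then agree. EJ's set of priors for Ellsberg's urn consists of the mixtures $(1-\epsilon)\nu+\epsilon q$, where $\nu$ is uniform and $q$ is arbitrary, and they read $\epsilon$ as the amount of ambiguity. We keep this $\epsilon$-contamination specification, which is standard in robust statistics (Berger and Berliner 1986), and enrich the parameter space in two ways.

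In the first, $\nu$ has a smooth positive density $p$ on a convex body in $\mathbb{R}^d$. The stated priors say that with probability $\epsilon$ anything may happen. For small $\epsilon$ the implied priors say something different, namely that \textit{every parameter value $x$ may be displaced, in any direction, by a distance of about $r(\epsilon)p(x)^{-1/d}$}, where
\[
r(\epsilon)=\sqrt{\tfrac{2}{\pi e}}\;\epsilon\log\tfrac1\epsilon\quad(d=1),\qquad
r(\epsilon)=\kappa_d\,\epsilon^{1/d}\quad(d\geq2),
\]
and $\kappa_d$ is explicit. To first order, no pasting moves the parameter further, and every fixed field of displacements within this bound is attained. Consequently the ambiguity premium for a Lipschitz payoff $u$, which is $O(\epsilon)$ under the stated priors, becomes $r(\epsilon)\int|\nabla u|\,p^{1-1/d}dx+o(r(\epsilon))$. \textit{Time-consistency changes both the order of the premium and the feature of the payoff that it prices.}

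In the second, there are $d$ copies of EJ's two-valued urn and $\nu$ is uniform. For large $d$, \textit{an exponentially small contamination makes DM almost completely ignorant}. For every configuration of the urns, some implied prior is nearly certain of that configuration, although all of her stated priors are exponentially close to uniform.

We close the introduction with related work. That time-consistency calls for enlarging a set of probability laws goes back to Epstein and Schneider (2003), and the continuous-time framework is due to Chen and Epstein (2002); see also Gr\"unwald and Halpern (2011). Hansen and Sargent (2022) argue that the enlargement of a relative entropy neighborhood is too large to be useful. Yan\c{c} (2026) defines, on finite trees, a distance between a fixed-parameter family and its enlargement. Closest to our question is Lim (2026). With one round of data, and priors that share a predictive distribution, he observes that the enlargement can produce beliefs about the parameter outside the original set, and he characterizes when it does not. Here the parameter is identified, pasting is continuous, and we determine the size and shape of the enlargement.

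The sensitivity of a posterior at a \emph{given} sample size $n$ is well studied. Gustafson and Wasserman (1995) show that local sensitivity to the prior grows like $n^{d/2}$; see also Gustafson (1996), Sivaganesan (1996) and, on the dilation of sets of probabilities by conditioning, Seidenfeld and Wasserman (1993). That rate is the source of our exponent $1/d$. What is new is control of the accumulated effect when the posteriors themselves generate the subsequent data. Gradient and perimeter penalties are familiar when a transport neighborhood is \emph{assumed} (Bartl et al.\ 2021; Bungert et al.\ 2023), whereas we derive one from priors that make no reference to distance. Our proof drives two filtering equations by the same noise and controls their separation by a covariance bound. That device is borrowed from work on stochastic localization (Eldan 2013; Mikulincer and Shenfeld 2024).

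Implied priors are defined in \S2. The consequences for payoffs and bets are in \S3, and the transport theorem behind the smooth case is in \S4. All proofs are in \S5.

\section{Stated and implied priors}

Let $\Theta\subset\mathbb{R}^d$ be compact. Let $Z$ be the coordinate process on the space of continuous $\mathbb{R}^d$-valued paths starting at $0$, and let $\{\mathcal{G}_t\}$ be its uncompleted filtration. For a prior $\mu$ on $\Theta$, $P^\mu$ is the law of
\[
Z_t=\theta t+B_t,
\]
where $\theta\sim\mu$ and $B$ is an independent standard Brownian motion. A noise level $\sigma\neq1$ can be removed by changing the unit of time, with no effect on implied priors. The posterior given $Z_t=z$ is
\[
\mu_{t,z}(d\theta)\propto\exp\{\theta\cdot z-t|\theta|^2/2\}\,\mu(d\theta).
\]

Given the stated priors $\mathcal{M}_0$, write $\mathcal{M}_t=\{\mu_{t,Z_t}:\mu\in\mathcal{M}_0\}$ and
\[
\Xi(t,z)=\Big\{\int\theta\,d\mu_{t,z}:\mu\in\mathcal{M}_0\Big\}.
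\]
By Girsanov's theorem, each progressively measurable process $b$ with $b_t\in\Xi(t,Z_t)$ determines a unique law $P$ on $\mathcal{G}_\infty$ under which
\begin{equation}\label{drift}
dZ_t=b_t\,dt+dW_t
\end{equation}
for a Brownian motion $W$. The set of these laws is $\mathcal{P}_0$. This is EJ's construction with a vector signal; their density generator is $-b$.

By the innovations theorem (Liptser and Shiryaev 1977, Ch.\ 7), the choice $b_t=\int\theta\,d\mu_{t,Z_t}$ gives $P^\mu$. We then say that nature \emph{follows} $\mu$. If she follows $\mu$ only from time $s$ on, then, given $\mathcal{G}_s$, the signal continues with a constant drift drawn from $\mu_{s,Z_s}$.

Put $\theta_\infty=\lim_{t\to\infty}Z_t/t$. The set of \emph{implied priors} is
\[
\mathcal{M}^*=\{P\circ\theta_\infty^{-1}:P\in\mathcal{P}_0,\ P(\theta_\infty\text{ exists and lies in }\Theta)=1\}.
\]
It contains $\mathcal{M}_0$. For a bounded Borel payoff $u$, in utils, let
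\[
V(u)=\inf_{\mu\in\mathcal{M}^*}\int u\,d\mu .
\]
In the settings of Theorems \ref{binary}, \ref{premium} and \ref{general}, we show that $\theta_\infty\in\Theta$ almost surely under every $P\in\mathcal{P}_0$. There $V(u)$ is exactly EJ's time $0$ utility $\inf_{P\in\mathcal{P}_0}E_Pu(\theta_\infty)$.

\section{The ambiguity implied by contamination}

\subsection{The framework and the binary benchmark}

Fix a reference prior $\nu$ and $0<\epsilon<1$, and let
\begin{equation}\label{contam}
\mathcal{M}_0=\{(1-\epsilon)\nu+\epsilon q:\ q\text{ a probability measure on }\Theta\}.
\end{equation}
According to these priors, a payoff $u$ is worth
\begin{equation}\label{static}
\int u\,d\nu-\epsilon\Big(\int u\,d\nu-\inf u\Big).
\end{equation}

Let $\widehat\theta(t,z)$ and $\Sigma(t,z)$ be the mean and covariance matrix of $\nu_{t,z}$. Differentiation gives $D_z\widehat\theta=\Sigma$. Put $\bar\epsilon=\epsilon/(1-\epsilon)$ and
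\[
w_{t,z}(\theta)=\bar\epsilon\,\frac{\exp\{\theta\cdot z-t|\theta|^2/2\}}{\int\exp\{x\cdot z-t|x|^2/2\}\,\nu(dx)} .
\]
The prior $\mu^\theta=(1-\epsilon)\nu+\epsilon\delta_\theta$ has posterior
\begin{equation}\label{post}
\frac{\nu_{t,z}+w_{t,z}(\theta)\,\delta_\theta}{1+w_{t,z}(\theta)},
\end{equation}
and the posteriors of (\ref{contam}) are exactly the mixtures of these. Hence
\begin{equation}\label{G}
\Xi=\widehat\theta+G,\qquad
G(t,z)=\operatorname{co}\Big\{\frac{w_{t,z}(\theta)}{1+w_{t,z}(\theta)}\big(\theta-\widehat\theta(t,z)\big):\theta\in\Theta\Big\}.
\end{equation}
The set $G(t,z)$ is compact and convex, contains $0$, and varies continuously with $(t,z)$.

When $\Theta$ has two points and $\nu$ charges both, the sets (\ref{contam}) are the probability intervals used by EJ. For them, pasting adds nothing to beliefs about the parameter.

\begin{theorem}\label{binary}
Let $\Theta=\{\theta_0,\theta_1\}\subset\mathbb{R}$, $\theta_0<\theta_1$, and let $\mathcal{M}_0$ be given by an interval $[\underline m_0,\overline m_0]\subset(0,1)$ of probabilities for $\theta_1$. Then $\theta_\infty\in\Theta$ almost surely under every $P\in\mathcal{P}_0$, and $\mathcal{M}^*=\mathcal{M}_0$.
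\end{theorem}

\subsection{A continuum of parameter values}

This subsection and \S4 use the following assumption.

\begin{description}
\item[Smooth prior] $\Theta$ is compact and convex with nonempty interior. The density $p$ of $\nu$ is the restriction to $\Theta$ of a positive $C^2$ function.
\end{description}

\noindent Define $r(\epsilon)=\sqrt{2/(\pi e)}\;\epsilon\log(1/\epsilon)$ if $d=1$. If $d\geq2$, define $r(\epsilon)=\kappa_d\epsilon^{1/d}$, where
\begin{equation}\label{kappa}
\kappa_d=\sqrt{\frac2\pi}\int_1^\infty\Big(1+\frac1{s^2}\Big)(s^2-1)^{-1/d}e^{-s^2/(2d)}\,ds .
\end{equation}

Let $\mathcal{H}$ denote $(d-1)$-dimensional surface measure, which is counting measure if $d=1$. Call $A=\{x\in\Theta:f(x)>0\}$ a \emph{smooth event}, with boundary $S=\{x\in\Theta:f(x)=0\}$, if $f\in C^2(\mathbb{R}^d)$, $\nabla f\neq0$ on $S$, and $\mathcal{H}(S\cap\partial\Theta)=0$.

\begin{theorem}\label{premium}
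Assume a smooth prior and (\ref{contam}), and let $\epsilon\to0$.

\noindent(i) For every Lipschitz $u:\Theta\to\mathbb{R}$,
\begin{equation}\label{tv}
V(u)=\int u\,d\nu-r(\epsilon)\int_\Theta|\nabla u|\,p^{1-1/d}\,dx+o(r(\epsilon)).
\end{equation}

\noindent(ii) For every smooth event $A$ with boundary $S$,
\[
V(1_A)=\nu(A)-r(\epsilon)\int_Sp^{1-1/d}\,d\mathcal{H}+o(r(\epsilon)).
\]

\noindent(iii) Let there be finitely many actions $a$, with Lipschitz payoffs $u(a,\cdot)$, and let
$X_T=\max_a\min_{\mu\in\mathcal{M}_T}\int u(a,\theta)\,d\mu$.
If $T=T(\epsilon)$ is deterministic and $T\epsilon^{2/d}\to\infty$, then $\inf_{P\in\mathcal{P}_0}E_PX_T$ has the expansion (\ref{tv}) with $u=\max_au(a,\cdot)$.
\end{theorem}

The stated premium in (\ref{static}) depends on how bad the worst outcome is. The implied premium depends on how much the payoff varies locally. For $d=1$ its leading term does not involve the reference prior at all: it is $r(\epsilon)$ times the total variation of $u$, and a bet on a union of intervals is charged $r(\epsilon)$ for each interior endpoint. Part (iii) shows that the effect is present in EJ's own stopping payoff at finite dates. It concerns fixed sample lengths, and we make no claim about the optimal stopping time.

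The rates can be understood as follows. At time $t$ the reference posterior occupies a region of diameter about $t^{-1/2}$, whose prior probability is about $p\,t^{-d/2}$. A contamination placed in that region competes with $\nu$ once $t^{-1/2}$ has fallen to $(\epsilon/p)^{1/d}$. A single prior must place its mass $\epsilon$ before the region is known. Pasting lets nature place it afterwards, on every history, and then move it again. Per unit of $\log t$, she can shift the estimate by about $\epsilon t^{(d-1)/2}/p$ before the critical time, and by roughly $t^{-1/2}$ after it. For $d\geq2$ the total is dominated by times near the critical one. For $d=1$, each of about $2\log(1/\epsilon)$ units of $\log t$ contributes equally.

For an example, let $\theta_i$ be the bias towards red of the $i$th of $d$ urns, and let $\nu$ be uniform on $[-\frac12,\frac12]^d$. After a long sample from all the urns, DM bets on a color from urn 1 or on a risky urn, so that $\max_au(a,\theta)=\frac12+|\theta_1|$. The stated priors value this prospect at $\frac34-\frac\epsilon4$. Her time-consistent valuation is $\frac34-r(\epsilon)+o(r(\epsilon))$. With $d=2$ and $\epsilon=10^{-4}$, the stated premium is $.000025$, while $\kappa_2\approx1.27$ gives a leading term of about $.013$. The second urn is irrelevant to payoffs, and yet its presence changes the order of the premium.

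\begin{remark}\label{dense}
Some regularity of the event is needed. Under a smooth prior, for every fixed $\epsilon>0$ and every countable dense set $Q\subset\Theta$, we have $V(1_{\Theta\setminus Q})=0$. Every stated prior gives $\Theta\setminus Q$ probability at least $1-\epsilon$.
\end{remark}

\begin{remark}\label{band}
EJ's Ellsberg priors can also be written as $\{\mu:|d\mu/d\nu-1|\leq\epsilon\}$. If this band replaces (\ref{contam}), then under a smooth prior $V(u)=\int u\,d\nu-O(\epsilon)$ for every Lipschitz $u$, in every dimension. The two specifications agree for a single two-valued urn, but only the band keeps these premia of order $\epsilon$ on a continuum.
\end{remark}

\subsection{Many Ellsberg urns}

Now let each of $d$ urns have bias $\pm\alpha$, and let $d$ grow. For $d=1$ this is EJ's Ellsberg model.

\begin{theorem}\label{urns}
Let $\Theta=\{-\alpha,\alpha\}^d$, let $\nu$ be uniform, and assume (\ref{contam}). There are absolute constants $C,c>0$ such that the following hold.

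\noindent(i) If $\epsilon\geq e^{-d/100}$, then for every $x\in\Theta$ some $\mu\in\mathcal{M}^*$ has $\mu(\{x\})\geq1-Ce^{-cd}$. Hence, for every $u:\Theta\to[0,1]$,
\[
\min u\leq V(u)\leq\min u+Ce^{-cd}.
\]

\noindent(ii) If $\bar\epsilon2^d\leq\frac18$, then $|\mu(A)-\nu(A)|\leq\bar\epsilon2^d\sqrt d$ for all $\mu\in\mathcal{M}^*$ and $A\subset\Theta$.
\end{theorem}

By (ii), the exponential scale in (i) is the right one; we have not optimized the number $100$. The proof of (i) has nature change priors twice. One change is not enough when $\epsilon$ is small. Indeed, by (\ref{post}) every posterior gives $x$ probability at most $\nu_{t,Z_t}(\{x\})+w_{t,Z_t}(x)$, and this has $P^\nu$-expectation $2^{-d}+\bar\epsilon$. So a single, possibly data-dependent, change of prior at a fixed time yields $P(\theta_\infty=x)\leq2^{-d}+2\epsilon$.

\section{A transport theorem}

We return to a smooth prior. From here on $0<\epsilon\leq\frac12$, and $C$ denotes constants that do not depend on $\epsilon$, $t$, $z$ or $P$. Let $\Pi$ be the nearest-point projection onto $\Theta$. Define
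\begin{align*}
\rho(a)&=\max_{s\geq0}\frac{s\,ae^{-s^2/2}}{1+ae^{-s^2/2}},\qquad a>0,\\
R_\epsilon(t,y)&=t^{-1/2}\rho\Big(\frac{\bar\epsilon}{p(y)}\Big(\frac t{2\pi}\Big)^{d/2}\Big),\qquad y\in\Theta,\\
\gamma_\epsilon(t)&=(1+t)^{-1/2}\log\big(1+\epsilon(1+t)^{d/2}\big).
\end{align*}
The next lemma says that the set $G$ of drift distortions is close to a ball of radius $R_\epsilon$ when the sample mean is interior to $\Theta$. It also gives a cruder bound that holds on every history.

\begin{lemma}\label{est}
Assume a smooth prior and (\ref{contam}).

\noindent(a) For $t>0$ and $z\in\mathbb{R}^d$, put $y=z/t$ and $D=\sqrt t\,|y-\Pi y|$. Then, for all $\theta\in\Theta$,
\begin{gather}
\Sigma(t,z)\leq\Big(\frac1{1+t}+\frac C{(1+t)^2}\Big)I,\label{cov}\\
\int|x-\Pi y|\,\nu_{t,z}(dx)\leq C(1+t)^{-1/2},\label{conc}\\
\frac{w_{t,z}(\theta)}{1+w_{t,z}(\theta)}\Big(|\theta-\Pi y|+(1+t)^{-1/2}\Big)\leq C(1+D)^d\gamma_\epsilon(t).\label{wbound}
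\end{gather}
In particular, $|g|\leq C(1+D)^d\gamma_\epsilon(t)$ for all $g\in G(t,z)$.

\noindent(b) Let $K$ be a compact subset of the interior of $\Theta$. As $t\to\infty$, uniformly in $y\in K$ and in $\epsilon$, we have $\Sigma(t,ty)=I/t+O(t^{-3/2})$, and the Hausdorff distance between $G(t,ty)$ and the centered ball of radius $R_\epsilon(t,y)$ is $O(t^{-1/2})R_\epsilon(t,y)$.

\noindent(c) We have $\int_0^\infty\gamma_\epsilon(t)(1+t)^{-1}dt\leq Cr(\epsilon)$. With $t_\epsilon=\log\log(1/\epsilon)$, uniformly in $x\in\Theta$ as $\epsilon\to0$,
\[
\int_{t_\epsilon}^\infty R_\epsilon(t,x)\,\frac{dt}t=(1+o(1))\,r(\epsilon)\,p(x)^{-1/d}.
\]
\end{lemma}

\begin{theorem}\label{general}
Assume a smooth prior and (\ref{contam}). Under every $P\in\mathcal{P}_0$, $\theta_\infty$ exists and lies in $\Theta$ almost surely, and there is a decomposition
\[
\theta_\infty=\vartheta+\Delta,\qquad\vartheta\sim\nu,
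\]
with the following properties for every $1\leq k<\infty$.

\noindent(a) As $\epsilon\to0$,
\[
\sup_{P\in\mathcal{P}_0}E_P\Big[\Big(\frac{|\Delta|}{r(\epsilon)}-p(\vartheta)^{-1/d}\Big)_+^k\Big]\to0 .
\]

\noindent(b) For every Borel $\xi:\Theta\to\mathbb{R}^d$ with $|\xi|\leq1$, one can choose for each $\epsilon$ a law $P_\epsilon\in\mathcal{P}_0$ so that
\[
E_{P_\epsilon}\Big|\frac\Delta{r(\epsilon)}-p(\vartheta)^{-1/d}\xi(\vartheta)\Big|^k\to0 .
\]
\end{theorem}

The radius is larger where the reference prior is thin. For $d\geq2$, a ball of that radius about an interior point has $\nu$-probability asymptotic to $\epsilon$ times a constant depending only on $d$.

To prove the theorem, we feed the Brownian motion in (\ref{drift}) to the filtering equation of a Bayesian with prior $\nu$. The parameter that she eventually learns is $\vartheta$. The gap between her signal and DM's solves an ordinary differential equation, and (\ref{cov}) shows that an early gap grows at most linearly in $t$. A distortion $g_t$ of the drift therefore adds about $g_t\,dt/t$ to the limiting sample mean, and Lemma \ref{est}(c) sums these contributions. All error bounds are expressed through noise that is independent of $\vartheta$. This is what allows us to treat bets, whose premia come from values of $\vartheta$ having probability only of order $r(\epsilon)$.

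\section{Proofs}

\subsection{Proof of Theorem \ref{general}}

Write $r=r(\epsilon)$ and $Y_t=Z_t/t$. Fix $P\in\mathcal{P}_0$ and write its drift as $b_t=\widehat\theta(t,Z_t)+g_t$, with $g_t\in G(t,Z_t)$.

\medskip\noindent\textbf{Step 1: a Bayesian signal with the same innovations.}
The function $\widehat\theta$ is bounded and uniformly Lipschitz in $z$. Hence
\[
Z^0_t=\int_0^t\widehat\theta(s,Z^0_s)\,ds+W_t
\]
has a unique solution, and its law is $P^\nu$. Therefore $\vartheta=\lim Z^0_t/t$ has law $\nu$, and $B_t=Z^0_t-\vartheta t$ is a Brownian motion independent of $\vartheta$. Put
\[
H_t=1+t^{-1/2}\Big(|B_t|+\int_0^t\frac{|B_s|}s\,ds\Big).
\]
By scaling, the law of $H_t$ does not depend on $t>0$. By Minkowski's inequality, all its moments are finite.

Since $\Pi$ is $1$-Lipschitz and fixes $\vartheta$, (\ref{conc}) gives $|\vartheta-\widehat\theta(s,Z^0_s)|\leq|B_s|/s+Cs^{-1/2}$. From $W_t=B_t+\int_0^t(\vartheta-\widehat\theta(s,Z^0_s))ds$ we obtain $|W_t|\leq C\sqrt t\,H_t$. By convexity, $t^{-1}\int_0^tb_s\,ds\in\Theta$. It follows, using Lemma \ref{est}(a) for the last bound, that
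\begin{equation}\label{gH}
|Y_t-\Pi Y_t|\leq\frac{|W_t|}t\leq\frac{CH_t}{\sqrt t},\qquad|g_t|\leq CH_t^d\gamma_\epsilon(t).
\end{equation}

\medskip\noindent\textbf{Step 2: existence of the limit.}
We have $dY_t=(b_t-Y_t)\,dt/t+dW_t/t$. By (\ref{conc}) and (\ref{gH}),
\[
|b_t-Y_t|\leq CH_t^d\big(\gamma_\epsilon(t)+t^{-1/2}\big).
\]
On $[1,\infty)$ the drift of $Y$ is thus absolutely integrable in expectation, and the martingale part is bounded in $L^2$. So $Y_t$ converges almost surely. The limit lies in $\Theta$ because $W_t/t\to0$. For $t\geq T$, the logarithm in $\gamma_\epsilon(t)$ exceeds the one in $\gamma_\epsilon(T)$ by at most $\frac d2\log\frac{1+t}{1+T}$. Integration then gives
\begin{equation}\label{tail}
E_P|\theta_\infty-Y_T|\leq C\big(T^{-1/2}+\gamma_\epsilon(T)\big),\qquad T\geq1.
\end{equation}

\medskip\noindent\textbf{Step 3: the order of the displacement.}
Let $\Delta=\theta_\infty-\vartheta$ and $\Delta_t=(Z_t-Z^0_t)/(1+t)$, so that $\Delta_0=0$ and $\Delta_t\to\Delta$. The path $\Delta_t$ is absolutely continuous, and
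\begin{equation}\label{ode}
\frac{d\Delta_t}{dt}=\Big(\overline\Sigma_t-\frac I{1+t}\Big)\Delta_t+\frac{g_t}{1+t},
\end{equation}
where $\overline\Sigma_t$ is the average of $\Sigma(t,\cdot)$ over the segment from $Z^0_t$ to $Z_t$. By (\ref{cov}), for almost every $t$,
\[
\frac{d|\Delta_t|}{dt}\leq\frac{C|\Delta_t|}{(1+t)^2}+\frac{|g_t|}{1+t}.
\]
Gronwall's inequality and (\ref{gH}) yield
\begin{equation}\label{gron}
|\Delta_t|\leq C\int_0^t\frac{|g_s|}{1+s}\,ds\leq CJ_t,\qquad
J_t=\int_0^t\frac{H_s^d\gamma_\epsilon(s)}{1+s}\,ds .
\end{equation}
By Minkowski's inequality and Lemma \ref{est}(c), $N_\epsilon=CJ_\infty/r$ satisfies
\begin{equation}\label{N}
|\Delta|\leq rN_\epsilon,\qquad\sup_\epsilon EN_\epsilon^k<\infty\quad\text{for every }k.
\end{equation}
Also $EJ_t\leq C\epsilon t^{d/2}$ for $t\geq1$, because $\log(1+a)\leq a$.

\medskip\noindent\textbf{Step 4: the constant.}
For small $\epsilon$, define the event
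\[
\Omega_\epsilon=\Big\{\sup_{t\geq t_\epsilon}\frac{|B_t|}t\leq t_\epsilon^{-1/4},\quad
J_\infty\leq t_\epsilon^{1/4}r,\quad J_{t_\epsilon}\leq\epsilon t_\epsilon^d\Big\}.
\]
Both $N_\epsilon$ and $\Omega_\epsilon$ are determined by $B$. They are therefore independent of $\vartheta$, and their joint law does not depend on $P$. By time inversion, the supremum above is distributed as $t_\epsilon^{-1/2}\sup_{s\leq1}|B_s|$. Together with Markov's inequality, this gives $P(\Omega_\epsilon)\to1$.

Fix a compact $K$ in the interior of $\Theta$, and work on $\Omega_\epsilon\cap\{\vartheta\in K\}$. In this step the $o(\cdot)$ bounds are deterministic, and are uniform in $P$ and in $t\geq t_\epsilon$. We have
\[
\frac{Z^0_t}t=\vartheta+\frac{B_t}t,\qquad Y_t=\frac{Z^0_t}t+\frac{1+t}t\Delta_t .
\]
By (\ref{gron}), both points are within $o(1)$ of $\vartheta$. The segment between them thus lies in a fixed compact subset of the interior of $\Theta$, and Lemma \ref{est}(b) gives $\|\overline\Sigma_t-I/(1+t)\|\leq C_Kt^{-3/2}$. Integrating (\ref{ode}) from $t_\epsilon$ and using (\ref{gron}),
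\begin{equation}\label{lin}
\Big|\Delta-\int_{t_\epsilon}^\infty\frac{g_t}{1+t}\,dt\Big|
\leq C\epsilon t_\epsilon^d+C_Kt_\epsilon^{-1/2}\,t_\epsilon^{1/4}r=o(r).
\end{equation}

The definition of $\rho$ shows that
\begin{equation}\label{rho}
\rho(a)\leq\rho(\lambda a)\leq\lambda\rho(a)\quad\text{for }\lambda\geq1 .
\end{equation}
Hence $R_\epsilon(t,Y_t)=(1+o(1))R_\epsilon(t,\vartheta)$, and Lemma \ref{est}(b) gives $|g_t|\leq(1+o(1))R_\epsilon(t,\vartheta)$. By (\ref{lin}) and Lemma \ref{est}(c),
\begin{equation}\label{upper}
|\Delta|\leq r\big(p(\vartheta)^{-1/d}+o(1)\big)\quad\text{on }\Omega_\epsilon\cap\{\vartheta\in K\}.
\end{equation}

Next let $\xi$ be continuous, with $|\xi|\leq1$. Define $P_\epsilon$ by taking $g_t$ to be the point of $G(t,Z_t)$ nearest to $R_\epsilon(t,\Pi Y_t)\xi(\Pi Y_t)$. This is a continuous function of $(t,Z_t)$ for $t>0$, so $P_\epsilon\in\mathcal{P}_0$. It does not depend on $K$. On our event, Lemma \ref{est}(b) and uniform continuity of $\xi$ give
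\[
|g_t-R_\epsilon(t,\vartheta)\xi(\vartheta)|\leq o(1)R_\epsilon(t,\vartheta).
\]
Therefore, under $P_\epsilon$,
\begin{equation}\label{attain}
\Delta=r\big(p(\vartheta)^{-1/d}\xi(\vartheta)+o(1)\big)\quad\text{on }\Omega_\epsilon\cap\{\vartheta\in K\}.
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
By (\ref{N}) and the Cauchy--Schwarz inequality, the complement of $\Omega_\epsilon\cap\{\vartheta\in K\}$ contributes at most $C_k(\nu(\Theta\setminus K)+o(1))^{1/2}$ to each expectation in the theorem. Since $\nu(\partial\Theta)=0$, we can make $\nu(\Theta\setminus K)$ arbitrarily small. This proves (a), and it proves (b) for continuous $\xi$. A Borel $\xi$ is the $L^1(\nu)$ limit of continuous fields bounded by $1$. A diagonal choice then gives (b) for $k=1$, and (\ref{N}) extends it to every $k$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{est}}

\noindent\textbf{(a)} We use the following consequence of Brascamp and Lieb (1976): a probability density $e^{-U}$ on a convex set, with $D^2U\geq\lambda I$ and $\lambda>0$, has covariance at most $I/\lambda$. Choose $\lambda_0\geq0$ with $D^2\log p\leq\lambda_0I$ on $\Theta$. Then $\Sigma\leq I/(t-\lambda_0)$ for $t>\lambda_0$. Since $\Sigma$ is also bounded, (\ref{cov}) follows.

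Write $v=\theta-\Pi y$. The likelihood is proportional to $e^{-\psi(v)}$, where
\[
\psi(v)=\tfrac t2|v|^2+t\,v\cdot(\Pi y-y),
\]
and $v\cdot(\Pi y-y)\geq0$ for $\theta\in\Theta$. Suppose first that $p$ is constant, and use polar coordinates about $\Pi y$. Given the direction of $v$, the posterior density of $s=|v|$ is $s^{d-1}e^{-ts^2/2}$ times a nonincreasing function of $s$. Such a factor cannot increase the mean, which is therefore at most $\sqrt{d/t}$. A general $p$ multiplies the posterior density by at most $\max p/\min p$. Since $\Theta$ is bounded, (\ref{conc}) follows.

Put $h=(1+t)^{-1/2}(1+D)^{-1}\leq1$. The set $\Pi y+h(\Theta-\Pi y)$ lies in $\Theta$ and has $\nu$-measure at least $h^d/C$. On it $\psi\leq C$, because $th^2\leq1$ and $th|\Pi y-y|=\sqrt t\,hD\leq1$. Thus $\int e^{-\psi}d\nu\geq h^d/C$. As $v$ is bounded, we get
\[
w_{t,z}(\theta)\leq ae^{-s^2/2},\qquad a=C\epsilon(1+t)^{d/2}(1+D)^d,\quad s=\sqrt{1+t}\,|v| .
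\]
Now $(1+s)\min\{1,ae^{-s^2/2}\}$ is at most $2a$ if $a\leq1$, and at most $2+\sqrt{2\log a}$ if $a\geq1$. In both cases it is at most $C\log(1+a)$. The inequality $\log(1+\lambda a')\leq\lambda\log(1+a')$ for $\lambda\geq1$ gives (\ref{wbound}). The bound on $G$ follows from (\ref{G}), (\ref{conc}) and (\ref{wbound}).

\medskip\noindent\textbf{(b)} The first-order condition shows that the maximizer $s$ in the definition of $\rho(a)$ exceeds $1$ and satisfies
\begin{equation}\label{param}
a=(s^2-1)e^{s^2/2},\qquad\rho(a)=s-1/s .
\end{equation}
Now put $v=\sqrt t\,(\theta-y)$. Since $p$ is Lipschitz on $\Theta$ and $K$ is interior,
\[
\int_{\mathbb{R}^d}(1+|v|^2)\,\big|(p1_\Theta)(y+v/\sqrt t)-p(y)\big|\,e^{-|v|^2/2}\,dv=O(t^{-1/2}).
\]
At $z=ty$ it follows that $\widehat\theta=y+O(1/t)$, that $\Sigma=I/t+O(t^{-3/2})$, and that
\[
w(\theta)=\tilde a\,e^{-|v|^2/2},\qquad
\tilde a=\big(1+O(t^{-1/2})\big)\frac{\bar\epsilon}{p(y)}\Big(\frac t{2\pi}\Big)^{d/2},
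\]
where $\tilde a$ does not depend on $\theta$.

Because $\tilde a\leq Ct^{d/2}$, the maximizer for $\rho(\tilde a)$ is $s=O(\sqrt{\log t})$. So the sphere $|v|=s$ lies in $\Theta$ for large $t$. The convex hull of the points $\frac{w(\theta)}{1+w(\theta)}(\theta-y)$ is then exactly the centered ball of radius $t^{-1/2}\rho(\tilde a)$. Replacing $y$ by $\widehat\theta$ moves each point by at most $\frac{\tilde a}{1+\tilde a}O(1/t)$. Taking $s=1$ in the definition of $\rho$ shows that $\frac{\tilde a}{1+\tilde a}\leq\sqrt e\,\rho(\tilde a)$. Finally, $t^{-1/2}\rho(\tilde a)=(1+O(t^{-1/2}))R_\epsilon(t,y)$ by (\ref{rho}).

\medskip\noindent\textbf{(c)} The substitution $a=\epsilon(1+t)^{d/2}$ turns the first integral into
\[
\frac2d\,\epsilon^{1/d}\int_\epsilon^\infty a^{-1-1/d}\log(1+a)\,da\leq Cr(\epsilon).
\]
The substitution $a=\bar\epsilon(t/2\pi)^{d/2}/p(x)$ turns the second into
\[
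\sqrt{\frac2\pi}\Big(\frac{\bar\epsilon}{p(x)}\Big)^{1/d}\frac1d\int_{a_\epsilon}^\infty\rho(a)\,a^{-1-1/d}\,da,
\]
where $\log(1/a_\epsilon)\sim\log(1/\epsilon)$ uniformly in $x$. By (\ref{param}), $\rho(a)\sim a/\sqrt e$ as $a\to0$, and $\rho(a)=O(\sqrt{\log a})$ as $a\to\infty$. If $d=1$, the last integral is therefore asymptotic to $e^{-1/2}\log(1/\epsilon)$. If $d\geq2$, it converges at $0$, and integration by parts gives
\[
\frac1d\int_0^\infty\rho(a)\,a^{-1-1/d}\,da=\int_0^\infty a^{-1/d}\,d\rho(a).
\]
Substituting (\ref{param}) yields (\ref{kappa}). \hfill$\blacksquare$

\subsection{Proofs for \S3}

\noindent\textbf{Proof of Theorem \ref{binary}} (two values): Let $\underline m_t$ and $\overline m_t$ be the extreme posterior probabilities of $\theta_1$, and let $\underline b_t=\min\Xi(t,Z_t)$. Under any $P\in\mathcal{P}_0$, It\^o's formula gives
\[
d\underline m_t=(\theta_1-\theta_0)\,\underline m_t(1-\underline m_t)\big[(b_t-\underline b_t)\,dt+dW_t\big].
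\]
Thus $\underline m$ is a bounded submartingale. It converges and has finite total quadratic variation, so its limit is $0$ or $1$. Likewise $\overline m$ is a supermartingale. It has the same limit, because the ratio of the two posterior odds is constant. Hence $b_t$ converges to $\theta_0$ or $\theta_1$ accordingly, and so does $Z_t/t$. Finally, $P(\theta_\infty=\theta_1)=E_P\underline m_\infty=E_P\overline m_\infty\in[\underline m_0,\overline m_0]$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{premium}} (premia): (i) At an interior point $x$ where $u$ is differentiable, let
\[
\omega(x,s)=\sup\Big\{\frac{|u(x+v)-u(x)-\nabla u(x)\cdot v|}{|v|}:0<|v|\leq s,\ x+v\in\Theta\Big\},
\]
with $\omega(x,0)=0$. This function is bounded. By Rademacher's theorem it decreases to $0$ as $s\downarrow0$, for almost every $x$. By (\ref{N}), uniformly in $P$,
\[
E_P\,\omega(\vartheta,|\Delta|)^2\leq\int\omega(x,\sqrt r)^2\,\nu(dx)+CP(|\Delta|>\sqrt r)\to0 .
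\]
The Cauchy--Schwarz inequality and (\ref{N}) now give, uniformly in $P$,
\[
E_Pu(\theta_\infty)=\int u\,d\nu+E_P[\nabla u(\vartheta)\cdot\Delta]+o(r).
\]
Theorem \ref{general}(a) gives the lower bound in (\ref{tv}). Part (b), with $\xi=-\nabla u/|\nabla u|$ where this is defined and $\xi=0$ elsewhere, gives the upper bound.

(ii) If $S$ is empty, then $A$ is empty or all of $\Theta$, so assume it is not. For continuous $h:\Theta\to\mathbb{R}$ and closed $F\subset\Theta$, as $s\downarrow0$,
\begin{align}
\nu(f>sh)&=\nu(A)-s\int_S\frac{hp}{|\nabla f|}\,d\mathcal{H}+o(s),\label{tube1}\\
\nu(F\cap\{|f|\leq s\})&\leq2s\int_{S\cap F}\frac p{|\nabla f|}\,d\mathcal{H}+o(s).\label{tube2}
\end{align}
To see this, cover $S$ by finitely many charts in which $f$ is a coordinate, and rescale that coordinate by $s$. Then (\ref{tube1}) follows from dominated convergence and $\mathcal{H}(S\cap\partial\Theta)=0$, and (\ref{tube2}) follows from the reverse Fatou lemma.

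By (\ref{tube2}), $\nu(|f|\leq s)\leq Cs$ for all $s>0$. Given $\eta\in(0,1)$, (\ref{tube2}) also lets us choose a compact $K$ in the interior of $\Theta$ such that
\[
\nu(\{|f|\leq s\}\setminus K)\leq\eta s+C_\eta s^2\quad\text{for all }s>0 .
\]
Define the continuous functions
\[
\xi=-\frac{\nabla f}{\max\{|\nabla f|,\min_S|\nabla f|\}},\quad
h_+=|\nabla f|\,p^{-1/d}+\eta,\quad h_-=-(\nabla f\cdot\xi)\,p^{-1/d}-\eta .
\]
On $S$ we have $h_\pm=|\nabla f|\,p^{-1/d}\pm\eta$. Let $P_\epsilon$ be the law built from $\xi$ in Step 4. Consider the inequalities
\begin{align}
1_A(\theta_\infty)&\geq1\{f(\vartheta)>rh_+(\vartheta)\}\quad\text{under any }P\in\mathcal{P}_0,\label{ind1}\\
1_A(\theta_\infty)&\leq1\{f(\vartheta)>rh_-(\vartheta)\}\quad\text{under }P_\epsilon.\label{ind2}
\end{align}
For small $\epsilon$ they hold on $\Omega_\epsilon\cap\{\vartheta\in K\}$, by Taylor's formula, (\ref{upper}) and (\ref{attain}). Put $M=C(1+N_\epsilon)$, with $C$ large and independent of $\eta$. The inequalities also hold when $|f(\vartheta)|>rM$, since by (\ref{N}) all the indicators then equal $1_A(\vartheta)$. As $\vartheta$ is independent of $(M,\Omega_\epsilon)$, each inequality fails with probability at most
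\[
Cr\,E[M;\Omega_\epsilon^c]+\eta r\,EM+C_\eta r^2EM^2\leq C\eta r+o(r).
\]
Take expectations in (\ref{ind1}) and (\ref{ind2}), apply (\ref{tube1}) with $s=r$, and let first $\epsilon$ and then $\eta$ tend to $0$.

(iii) By (\ref{post}), (\ref{conc}), (\ref{wbound}) and (\ref{gH}),
\[
\sup_{\mu\in\mathcal{M}_T}\int|\theta-\Pi Y_T|\,d\mu\leq CT^{-1/2}+CH_T^d\gamma_\epsilon(T).
\]
Also $|\Pi Y_T-\theta_\infty|\leq|Y_T-\theta_\infty|$. The payoffs are Lipschitz, so (\ref{tail}) gives
\[
\sup_PE_P\big|X_T-\max_au(a,\theta_\infty)\big|\leq C\big(T^{-1/2}+\gamma_\epsilon(T)\big).
\]
With $\lambda=(1+T)\epsilon^{2/d}\to\infty$, the right side is $O(\epsilon^{1/d}\lambda^{-1/2}\log\lambda)=o(r)$. Now apply (i). \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Remarks \ref{dense} and \ref{band}}: For the first, let nature follow $\nu$ until time $t$ and $\mu^{\theta'}$ afterwards. Here $\theta'$ is the first point, in an enumeration of $Q$, that lies within $t^{-1/2}$ of $\Pi Y_t$. With probability tending to $1$ as $t\to\infty$, we have $Y_t\in\Theta$, and then
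\[
w_{t,Z_t}(\theta')\geq\bar\epsilon\,e^{-1/2}(t/2\pi)^{d/2}/\max p .
\]
By (\ref{post}), $P(\theta_\infty=\theta')\to1$.

For the second, the band is contained in (\ref{contam}), so Steps 1--3 apply to it. Its posteriors satisfy $|d\mu_{t,z}/d\nu_{t,z}-1|\leq4\epsilon$. Hence $|g_t|\leq C\epsilon(1+t)^{-1/2}$ by (\ref{conc}), and $|\Delta|\leq C\epsilon$ by (\ref{gron}). \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{urns}} (many urns): Replacing $Z_t$ by $\alpha Z_{t/\alpha^2}$, we may take $\alpha=1$. Then $\widehat\theta_i(t,z)=\tanh z_i$ and
\begin{equation}\label{logw}
\log w_{t,z}(\theta)=\log\bar\epsilon+\sum_i(\theta_iz_i-\log\cosh z_i)
\geq\log\epsilon+\sum_i\big(\theta_iz_i-\tfrac12z_i^2\big).
\end{equation}

(i) By symmetry, let $x=(1,\dots,1)$. By enlarging $C$, we may assume that $d$ is large. Put $s=.01$ and $T=.2$. Let $\theta'_i=\operatorname{sgn}Z^i_s$ for $i\leq\lceil d/4\rceil$, and let $\theta'_i=1$ for the other coordinates. Define $P\in\mathcal{P}_0$ by having nature follow $\nu$ on $[0,s]$, then $\mu^{\theta'}$ on $(s,T]$, and then $\mu^x$. The idea is that a quarter of the coordinates of $\theta'$ fit the data, while the rest push the signal towards $x$.

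The variables $Z^i_s$ are i.i.d.\ and symmetric, with second moment $s+s^2=.0101$. Their mean absolute value $\beta$ satisfies
\[
.079<\sqrt{2s/\pi}\leq\beta\leq\sqrt{.0101}<.101 .
\]
Hence $\Lambda_1=\sum_i\big(\theta'_iZ^i_s-\frac12(Z^i_s)^2\big)$ has mean at least $(\beta/4-.00505)d>.0147d$.

Let $P'$ agree with $P$ on $\mathcal{G}_s$ and have constant drift $\theta'$ on $(s,T]$. Put $\Lambda_2=\sum_i\big(Z^i_T-\frac12(Z^i_T)^2\big)$. As $d\to\infty$,
\[
\frac{E_{P'}\Lambda_2}d\to\tfrac34(.19)-\tfrac12\Big(.0101+(.19)^2+.19+2(.19)\tfrac\beta4\Big)>.019 .
\]
Under $P'$, each $\Lambda_j$ is a sum of independent terms. Every term has one of two fixed distributions, with moment generating functions that are finite near $0$. Chernoff's bound gives $P'(\Lambda_j\leq.014d)\leq Ce^{-cd}$ for $j=1,2$. Outside these two events, (\ref{logw}) shows that $w_{s,Z_s}(\theta')$ and $w_{T,Z_T}(x)$ are both at least $e^{.004d}$.

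By (\ref{post}), the total variation distance between $P$ and $P'$ on $\mathcal{G}_T$ is at most $E_{P'}[(1+w_{s,Z_s}(\theta'))^{-1}]\leq Ce^{-cd}$. After $T$ the law $P$ is Bayesian, so $\theta_\infty\in\Theta$ almost surely. Using (\ref{post}) once more,
\[
P(\theta_\infty\neq x)\leq E_P\big[(1+w_{T,Z_T}(x))^{-1}\big]\leq Ce^{-cd}.
\]

(ii) Put $\lambda=\bar\epsilon2^d$, so that $w_{t,z}(\theta)=\lambda\nu_{t,z}(\{\theta\})$. By (\ref{G}), every $g\in G(t,z)$ satisfies
\[
|g^i|\leq2\lambda\leq\tfrac14,\qquad
|g|^2\leq\lambda^2\operatorname{tr}\Sigma(t,z)=\lambda^2\sum_i\operatorname{sech}^2z_i .
\]
Under any $P\in\mathcal{P}_0$, the drift of $\operatorname{sech}Z^i_t$ is $-(\frac12+g^i_t\tanh Z^i_t)\operatorname{sech}Z^i_t$. Hence $E_P\operatorname{sech}Z^i_t\leq e^{-t/4}$. By Girsanov's theorem, the relative entropy of $P$ with respect to $P^\nu$ on $\mathcal{G}_t$ is
\[
\tfrac12E_P\int_0^t|g_s|^2ds\leq2\lambda^2d .
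\]
Pinsker's inequality bounds their total variation distance by $\lambda\sqrt d$ on every $\mathcal{G}_t$, and therefore on $\mathcal{G}_\infty$. \hfill$\blacksquare$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartl, D., S. Drapeau, J. Ob\l\'oj and J. Wiesel (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477.

Berger, J. and L. M. Berliner (1986). Robust Bayes and empirical Bayes analysis with $\epsilon$-contaminated priors. \emph{Ann. Statist.} 14.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22.

Bungert, L., N. Garc\'ia Trillos and R. Murray (2023). The geometry of adversarial training in binary classification. \emph{Inf. Inference} 12.

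Chen, Z. and L. G. Epstein (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

Epstein, L. G. and S. Ji (2022). Optimal learning under robustness and time-consistency. \emph{Oper. Res.} 70. arXiv:1708.01890.

Epstein, L. G. and M. Schneider (2003). Recursive multiple-priors. \emph{J. Econ. Theory} 113.

Gr\"unwald, P. D. and J. Y. Halpern (2011). Making decisions using sets of probabilities: updating, time consistency, and calibration. \emph{J. Artif. Intell. Res.} 42.

Gustafson, P. (1996). Local sensitivity of posterior expectations. \emph{Ann. Statist.} 24.

Gustafson, P. and L. Wasserman (1995). Local sensitivity diagnostics for Bayesian inference. \emph{Ann. Statist.} 23.

Hansen, L. P. and T. J. Sargent (2022). Structured ambiguity and model misspecification. \emph{J. Econ. Theory} 199.

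Lim, C. (2026). Partially identified ambiguity. arXiv:2602.07634.

Liptser, R. S. and A. N. Shiryaev (1977). \emph{Statistics of Random Processes I}. Springer.

Mikulincer, D. and Y. Shenfeld (2024). The Brownian transport map. \emph{Probab. Theory Related Fields} 190.

Seidenfeld, T. and L. Wasserman (1993). Dilation for sets of probabilities. \emph{Ann. Statist.} 21.

Sivaganesan, S. (1996). Asymptotics of some local and global robustness measures. In \emph{Bayesian Robustness}, IMS Lecture Notes--Monograph Series 29.

Yan\c{c}, H. (2026). The price of relearning: ambiguity provenance in dynamic decisions. arXiv:2608.16255.

\endgroup
\end{document}
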